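# Majority Voting Gives Best-scored Random Forests the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best-scored random forest for binary classification, in which each of $m$ trees is selected from $k$ purely random candidates. Under a noise exponent $\alpha$ and a margin-noise exponent $\beta$, the minimax rate is $r_n=n^{-\beta/(\beta(2-\vartheta)+d)}$, where $\vartheta=\alpha/(1+\alpha)$. The rate stated by Hang, Liu and Steinwart has about $18.2\,d$ in place of $d$. We prove that, for fixed $k$ and the best prescribed number of splits, the worst-case excess risk of the forest is
$$r_n\exp\Big(\Theta\Big(\sqrt{\log n}+\frac{\log n}{m}\Big)\Big).$$
The forest therefore attains the minimax exponent if and only if the number of trees diverges. No density assumption is needed. For Breiman's purely random forest and a Lipschitz posterior, this improves the rate $n^{-1/(8d+2)}$ of Gao and Zhou to $n^{-1/(d+2)+o(1)}$. We also treat trees whose size is determined by a penalty alone, and give a counterexample to the earlier rate for large $\beta$.

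## 1 Introduction

A random forest (Breiman, 2001) grows many randomized decision trees and lets them vote. Its simplest version, the purely random forest of Breiman (2000), repeatedly cuts a random leaf along a random coordinate at a random position. The resulting leaves are very uneven, and the model is a natural test of how much an ensemble can gain over its members.

Biau et al. (2008) proved consistency of this classifier when the number of splits $p$ satisfies $p\to\infty$ and $p/n\to0$. Hang et al. (2019) introduced the *best-scored* forest, which selects each tree from several purely random candidates. Their Theorem 3.4 states, for every $\delta\in(0,1)$, the rate
$$n^{-\frac{\beta}{\beta(2-(1-\delta)\vartheta)+4d/c_T}},\qquad c_T=0.22. \tag{1.1}$$
For Lipschitz posteriors, Gao and Zhou (2020) obtained $n^{-1/(8d+2)}$ for the purely random forest and $n^{-1/(3.87d+2)}$ for midpoint cuts. They approached the minimax rate $n^{-1/(d+2)}$ with a different splitting mechanism.

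In regression, Arlot and Genuer (2014) showed that averaging can reduce the order of the bias. Klusowski (2021) showed that averaged centered forests nevertheless miss the minimax rate, which Mondrian forests attain (Mourtada et al., 2020). Closest to our geometric analysis is the work of Bettinger et al. (2026), who study one regression tree at one fixed point under a density bounded from below. They obtain $n^{-1/(d+2)+o(1)}$ for midpoint cuts, but roughly $n^{-1/(5.5d+2)}$ for uniform cuts.

The classification bounds above for purely random forests are derived from bounds for a single tree. We show that no such argument can give the right exponent. Our contributions are the following.

*(i)* We prove an oracle inequality for the vote itself. With a suitable bound on the number of splits, it replaces $4d/c_T$ in (1.1) by the optimal value $d$, for all $\alpha$, $\beta$ and $d$, as soon as $m\to\infty$. The splitting rule is unchanged.

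*(ii)* We prove a matching lower bound, uniformly in the number of trees. It shows that every forest of bounded size is polynomially suboptimal, and that a factor $\exp(c\sqrt{\log n})$ remains however many trees are used.

Section 2 defines the algorithm, and Section 3 states and discusses the main results. Section 4 presents the error analysis. Section 5 gives a counterexample to (1.1). All proofs are in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $(X_i,Y_i)$, $i\le n$, be independent with distribution $\mathrm P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$ and $n\ge3$. We write $L=\log n$. Fix a version $\eta$ of $\mathrm P(Y=1\mid X=\cdot)$, and let $f^*$ equal $1$ where $\eta>1/2$ and $-1$ elsewhere. With
$$\nu(U):=\int_U|2\eta-1|\,d\mathrm P_X,$$
the excess classification risk of $f$ is $\mathcal E(f)=\nu(f\ne f^*)$. The empirical risk is denoted by $\mathcal R_D(f)$, and
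$$S_n(U):=\frac1n\sum_{i=1}^nY_i\mathbf 1_U(X_i).$$
A *box* is a product of intervals, and $|U|$ is Lebesgue measure. The symbols $\Pr$ and $\mathbb E$ refer to both the data and the trees.

### 2.2 Purely Random Tree

Start from $\mathcal A_0=\{\mathcal X\}$. At step $s$, choose one of the $s$ leaves of $\mathcal A_{s-1}$ and one of the $d$ coordinates, both uniformly. Cut the corresponding side at a uniform position to obtain $\mathcal A_s$. Let $A_p(x)$ be the leaf of $\mathcal A_p$ containing $x$. The tree rule is
$$g_p(x)=1\ \text{ if }S_n(A_p(x))>0,\qquad g_p(x)=-1\ \text{ otherwise}.$$

### 2.3 Best-scored Random Forest

Fix a penalty $\lambda\ge0$ and a split budget $\bar p\in\{0,1,\dots,\infty\}$, with $\lambda>0$ if $\bar p=\infty$. A *candidate* is a purely random tree $g_{\hat p}$, where $\hat p$ is the largest minimizer of
$$\lambda p^2+\mathcal R_D(g_p),\qquad 0\le p\le\bar p. \tag{2.1}$$
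Generate $m$ groups of $k$ candidates from independent partition sequences. In group $t$, keep a candidate $g^{(t)}$ with the smallest score (2.1). The forest $f_Z$ predicts $1$ where $\sum_tg^{(t)}\ge0$, and $-1$ elsewhere.

The formal definition of Hang et al. (2019) is the case $\bar p=\infty$. If $\lambda=0$, all trees have exactly $\bar p$ splits; their experiments likewise prescribe the number of splits. If in addition $k=1$, we obtain Breiman's purely random forest. Our proofs never use the rule by which a group selects its candidate, so they also cover selection by cross-validation.

## 3 Main Results and Statements

### 3.1 Fundamental Assumptions

Let $\mathcal X_1=\{\eta>1/2\}$ and $\mathcal X_{-1}=\{\eta<1/2\}$. For $x\in\mathcal X_{\pm1}$, let $\Delta(x)$ be the distance from $x$ to $\mathcal X_{\mp1}$, and put $\Delta=0$ elsewhere. We use the supremum norm; another norm only changes $c_\beta$ below. The assumptions are those of Hang et al. (2019); see also Steinwart and Christmann (2008, Chapter 8).

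**Assumption 3.1** (noise exponent $\alpha\in[0,\infty]$). For all $s>0$, $\mathrm P_X(|2\eta-1|\le s)\le c_\alpha s^\alpha$. For $\alpha=\infty$ we require $|2\eta-1|\ge1/c_\alpha$ almost surely.

**Assumption 3.2** (margin-noise exponent $\beta\in(0,\infty)$). For all $s>0$, $\nu(\Delta\le s)\le c_\beta s^\beta$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions. Enlarging the constants if necessary, we take $c_\alpha\ge1$ and $c_\beta\ge8^\beta$. Put $\vartheta=\alpha/(1+\alpha)\in[0,1]$ and
$$r_n:=n^{-\frac{\beta}{\beta(2-\vartheta)+d}},\qquad p_n:=n^{\frac{2d}{\beta(2-\vartheta)+d}}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $d,\alpha,\beta,c_\alpha,c_\beta$.

For every Borel set $U$,
$$\mathrm P_X(U)\le V\nu(U)^\vartheta,\qquad V:=1+c_\alpha, \tag{3.1}$$
with $0^0=1$. For $0<\alpha<\infty$, let $s\downarrow\nu(U)^{1/(1+\alpha)}$ in $\mathrm P_X(U)\le c_\alpha s^\alpha+\nu(U)/s$. The other two cases are immediate.

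### 3.2 Oracle Inequality for the Forest

**Theorem 3.1.** Let $1\le p_-\le p_+\le n^3$ be integers with $p_-\le\bar p$ and $p_+\ge\min\{\bar p,\lambda^{-1/2}\}$. Put
$$J=1+\lfloor\log_2(p_+/p_-)\rfloor,\qquad \Psi=\sqrt{L\log(2kJ)}+L/m.$$
Then, for all $k,m\ge1$ and $\mathrm P\in\mathcal P$,
$$\mathbb E\,\mathcal E(f_Z)\le8\lambda p_-^2+e^{C\Psi}\bigg(p_-^{-\frac{\beta}{2d}}+\Big(\frac{\sqrt{p_+}}{n}\Big)^{\frac1{2-\vartheta}}\bigg).$$

Thus a forest of trees with $p$ leaves behaves like a regular histogram with only $\sqrt p$ cells.

### 3.3 Learning Rates for the Forest

**Theorem 3.2.** Let $p_n\le\bar p\le2p_n$ and $0\le\lambda\le r_n/p_n^2$. For all $k,m\ge1$,
$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\le r_n\exp\Big(C\sqrt{\log n\,\log(2k)}+\frac{C\log n}{m}\Big). \tag{3.2}$$
For $n\ge6$, the same bound is achieved without knowledge of $\alpha$ and $\beta$ as follows. On half of the sample, train one forest with $\lambda=0$ for each power of two $\bar p\le2n^2$. Return the forest with the smallest error on the other half.

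By Markov's inequality, the excess risk is at most $e^\tau$ times the right side of (3.2) with probability at least $1-e^{-\tau}$. The bound is $r_nn^{o(1)}$ whenever $m\to\infty$ and $k=n^{o(1)}$. It is polynomially smaller than (1.1) already for a sufficiently large fixed $m$.

**Example 3.1.** Suppose that Assumption 3.1 holds with $\alpha<\infty$ and that $|2\eta-1|\le c\Delta^\gamma$ for some $\gamma>0$, as is the case for $\gamma$-Hölder $\eta$ with $\gamma\le1$. Then $\nu(\Delta\le s)\le c_\alpha(cs^\gamma)^{1+\alpha}$, so we may take $\beta=\gamma(1+\alpha)$. For $m\to\infty$ and $k=n^{o(1)}$, the rate is
$$n^{-\frac{\gamma(1+\alpha)}{\gamma(2+\alpha)+d}+o(1)}.$$
For Lipschitz $\eta$, arbitrary $\mathrm P_X$ and no noise condition, this is $n^{-1/(d+2)+o(1)}$.

Without a budget we obtain the following.

**Theorem 3.3.** Let $\bar p=\infty$, $s_n=n^{-\beta/(\beta(9/4-\vartheta)+d)}$ and $\lambda=s_n^{1+4d/\beta}$. For all $k,m\ge1$,
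$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\le s_n\exp\Big(C\sqrt{L\log(2kL)}+\frac{CL}{m}\Big).$$

For large $m$, this improves (1.1) whenever $\beta\le68d$. Section 5 shows that (1.1) is false when $d\ge5$ and $\beta\ge73d+37$.

### 3.4 Lower Bounds

The benchmark $r_n$ is the rate of the histogram rule; compare Blaschzyk and Steinwart (2018, Section 4). Its optimality follows from the standard Assouad argument, as in Audibert and Tsybakov (2007). We include it for completeness.

**Proposition 3.4.** Every classifier $\hat f$, randomized or not, satisfies $\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge r_n/20$.

The next theorem shows that both terms in the exponential in (3.2) are necessary.

**Theorem 3.5.** Fix $k$ and let $\lambda=0$. There are $c>0$ and $n_0$, depending also on $k$, such that for all $n\ge n_0$, $m\ge1$ and $\bar p<\infty$,
$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\ge r_n\exp\Big(c\sqrt{\log n}+\frac{c\log n}{m}\Big).$$

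Together, Theorems 3.2 and 3.5 give, for fixed $k$ and $\lambda=0$, uniformly in $m$,
$$\log\Big(\frac1{r_n}\inf_{\bar p}\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\Big)\asymp\sqrt{\log n}+\frac{\log n}{m}.$$

### 3.5 Comments and Discussions

The worst-case risk of one tree is driven by leaves that are much larger or much smaller than the typical leaf around a point. At any given point such leaves are rare, so they are outvoted. This is the confidence amplification familiar from median-of-means estimators, applied here to the geometry of the partition.

For midpoint cuts, the near-isotropy of the leaf at a fixed point appears in Bettinger et al. (2026). For uniform cuts, they bound the retained fraction of a side by the smaller and the larger of the two pieces, which costs a power of $n$. Hang et al. (2019) also use the larger piece. We identify the exact exponential scale, uniformly up to the boundary of the cube. For this we combine two known tools: the description of depths in binary search trees by records (Devroye, 1988), and the Poisson description of one-dimensional Mondrian cells (see Mourtada et al., 2020).

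The budget $p_n$ is at most $n^2$, and it exceeds $n$ when $d>\beta(2-\vartheta)$. The trees then have more leaves than there are observations, outside the regime of Biau et al. (2008). We have not optimized constants, and for small $m$ our upper bounds may be trivial.

## 4 Error Analysis

### 4.1 Bounding the Approximation Error Term

Leaves near the boundary of $\mathcal X$ are smaller than those in the interior. The following balls account for this:
$$B(x,R):=\Big\{x'\in\mathcal X:\ \max_i\big|\arcsin\sqrt{x_i'}-\arcsin\sqrt{x_i}\big|\le R\Big\}.$$
Since $\sin^2$ is 1-Lipschitz, $B(x,R)$ lies in the supremum-norm ball of radius $R$ about $x$. Since $\arcsin\sqrt{\cdot}$ is 2-Lipschitz on $[1/8,7/8]$,
$$|B(x,R)|\ge R^d\qquad\text{for }x\in[1/4,3/4]^d,\ R\le1/4. \tag{4.1}$$

Fix $x$, and let $\xi_s$ indicate that step $s$ cuts the leaf containing $x$. Given the past, this has probability $1/s$, so the $\xi_s$ are independent. Hence $A_p(x)$ has the law of the box $A$ obtained from $\mathcal X$ by repeating the following operation $\xi_1+\dots+\xi_p$ times, with fresh randomness: cut along a uniform coordinate at a uniform position, and keep the part containing $x$.

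In the next proposition the $\xi_s$ may be independent Bernoulli variables with arbitrary means.

**Proposition 4.1.** Let $T=\sum_s\mathbb E\xi_s>0$ and $\ell=e^{-T/(2d)}$. For all $x\in\mathcal X$ and $u>0$,
$$\Pr\big(B(x,\ell e^{-u})\subset A\subset B(x,\ell e^u)\big)\ge1-31d\exp\Big(-\frac{u^2}{8(T+u)}\Big).$$

For the actual tree, $T$ and $\ell$ are
$$T_p:=\sum_{s=1}^p\frac1s,\qquad \ell_p:=e^{-T_p/(2d)}.$$
For $p\ge1$ we have $\frac12p^{-1/(2d)}\le\ell_p\le p^{-1/(2d)}$, $\ell_{2p}\ge\ell_p/2$ and $\ell_p\ge\ell_{p-1}/2$. The lower bounds need a converse.

**Lemma 4.1.** Let $p\ge1$, $C_0=4\sqrt{\log(62d)}$ and $C_0\sqrt{T_p}\le y\le T_p/(8d)$. Each of the events $B(x,\ell_pe^y)\subset A_p(x)$ and $A_p(x)\subset B(x,\ell_pe^{-y})$ has probability at least $\exp(-65d^2y^2/T_p)$.

### 4.2 Bounding the Sample Error Term

Put $a_n=8\big(2d\log(2n+1)+\log(16n)\big)/n$.

**Definition 4.1.** A box $A$ is *weak* if $\nu(A)\le2\sqrt{a_n\mathrm P_X(A)}+2a_n$. It is *good* if it is not weak and meets only one of $\mathcal X_1$ and $\mathcal X_{-1}$.

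Neither notion depends on the sample. The next lemma shows that a candidate loses little on good leaves, even if the penalty stops it before those leaves are formed.

**Lemma 4.2.** There is an event $\Omega$ of probability at least $1-1/n$, depending only on the data, on which every candidate satisfies, for every integer $1\le p_-\le\bar p$,
$$\nu\big\{x:\ A_{\max\{\hat p,p_-\}}(x)\text{ is good and }g_{\hat p}(x)\ne f^*(x)\big\}\le2\lambda p_-^2.$$

Weak boxes of controlled size can occur only around a small deterministic set of points.

**Proposition 4.2.** Let $0<r\le\min\{1,R\}$. There is a Borel set $U(r,R)$ with
$$\nu(U(r,R))\le C\big(a_n(R/r^2)^d\big)^{\frac1{2-\vartheta}}$$
such that, for $x\notin U(r,R)$, no box $A$ with $B(x,r)\subset A\subset B(x,R)$ is weak.

## 5 A Counterexample

The proof of Proposition 4.1 in Hang et al. (2019) asserts that the largest leaf diameter tends to zero at a polynomial rate. We show below that for $d\ge5$, with positive probability, the leaves never cut along the first coordinate have total volume at least $c(p+1)^{-1/d}$ for every $p$. These leaves have diameter one.

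Such leaves cause persistent errors, so the criterion (2.1) keeps growing the tree until it overfits elsewhere. This affects the rate itself.

**Theorem 5.1.** Let $d\ge5$ and $\bar p=\infty$. Fix $k$, $m$ and $0<\kappa<d/(4d+2)$. There is $c>0$, depending also on $k,m,\kappa$, such that for all large $n$ and every $\lambda>0$, some $\mathrm P\in\mathcal P$ satisfies
$$\Pr\Big(\mathcal E(f_Z)\ge c\,n^{-\frac1{2-\vartheta+\kappa}}\Big)\ge c.$$

The rate (1.1) is claimed at every confidence level, with a constant and a penalty that are uniform over $\mathcal P$. If $\beta\ge73d+37$, then $4d/(c_T\beta)<d/(4d+2)$, and Theorem 5.1 contradicts that claim for small $\delta$.

Since $s_n=n^{-1/(2-\vartheta+1/4+d/\beta)}$, the theorem also shows that the term $1/4$ in Theorem 3.3 cannot be replaced by a smaller absolute constant. In particular, the budget in Theorem 3.2 cannot be replaced by any deterministic choice of $\lambda$ for all $\beta$ and $d$.

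## 6 Proofs

**Proof of Proposition 4.1.** The bound is trivial for $u<2$, so let $u\ge2$. By a union bound it suffices to treat one coordinate, which we again call $x\in[0,1]$. Write $x=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and put $\sigma=\sqrt{x(1-x)}=\frac12\sin2\theta$.

The corresponding side of $A$ is $I_K$, where $I_j$ is the interval containing $x$ after $j$ uniform cuts. The number $K$ is independent of $(I_j)$ and is a sum of independent Bernoulli variables with total mean $\tau=T/d$. Thus $\ell=e^{-\tau/2}$, and $\mathbb Ez^K\le e^{(z-1)\tau}$ for $z>0$.

*Poisson representation.* Let uniform points of $[0,1]$ arrive at the times of a unit-rate Poisson process, independently of $K$, and cut at each of them. The next point to land in the piece containing $x$ is uniform on that piece. We may therefore realize the piece at time $\Lambda$ as $I_{N(\Lambda)}$, where $N(\Lambda)$ counts its changes.

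A point changes the piece exactly when it is closer to $x$ than all earlier points on the same side. Given $M$ points on one side, these record indicators are independent with means $1,1/2,\dots,1/M$. Their sum $W$ satisfies $\mathbb E(z^W\mid M)\le e^{(z-1)T_M}$, and $\log(1+M)\le T_M\le1+\log(1+M)$.

If $M$ is Poisson with mean $\mu$, then $\mathbb E(1+M)=1+\mu$ and $\mathbb E(1+M)^{-1}\le2/(1+\mu)$. Jensen's inequality, applied separately for $z\ge1$ and $z<1$, gives
$$\mathbb Ez^W\le e(1+\mu)^{z-1},\qquad0<z\le2.$$
The two sides are independent, with $\mu=x\Lambda$ and $\mu=(1-x)\Lambda$. Hence
$$\mathbb Ez^{N(\Lambda)}\le e^2e^{(z-1)\psi(\Lambda)},\qquad\psi(\Lambda):=\log(1+\Lambda+\sigma^2\Lambda^2).$$
For $|y|\le1/2$ we have $e^y\le2$ and $e^y-1\le y+y^2$, so
$$\mathbb Ee^{y(N(\Lambda)-K)}\le e^2\exp\big(y(\psi(\Lambda)-\tau)+y^2(\psi(\Lambda)+\tau)\big).$$
Take $|y|=u/(4\tau+2u)$ and put $\varepsilon_0=e^2\exp(-u^2/(8\tau+4u))$. Markov's inequality gives
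$$\begin{aligned}\Pr(N(\Lambda)\le K)&\le\varepsilon_0&&\text{if }\psi(\Lambda)=\tau+u,\\ \Pr(N(\Lambda)\ge K)&\le\varepsilon_0&&\text{if }\psi(\Lambda)=\tau-u.\end{aligned} \tag{6.1}$$
We also use the identity
$$\sin^2(\theta+r)-\sin^2\theta=\sin r\,\sin(2\theta+r). \tag{6.2}$$

*Inner inclusion.* Let $R=\ell e^{-u}$, and choose $\Lambda$ with $\psi(\Lambda)=\tau+u$. Then $\Lambda\le\ell^{-2}e^u$ and $\sigma\Lambda\le\ell^{-1}e^{u/2}$. By (6.2), $B(x,R)$ has length at most $2R(2\sigma+R)$. It receives a point by time $\Lambda$ with probability at most $2R(2\sigma+R)\Lambda\le6e^{-u/2}$. If it receives none and $K<N(\Lambda)$, then $B(x,R)\subset I_{N(\Lambda)}\subset I_K$.

*Outer inclusion.* Let $R=\ell e^u$. We may assume $R<\pi/2$, since otherwise the ball is $[0,1]$. Then $u<\tau$, and we can choose $\Lambda$ with $\psi(\Lambda)=\tau-u$. This gives
$$R^2\Lambda+(R\sigma\Lambda)^2=e^u-R^2\ge e^u/2>2,$$
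and so $\Lambda\max\{R^2,R\sigma\}\ge e^{u/2}/2$.

If $\theta+R\ge\pi/2$, the ball contains $[x,1]$, and no cut is needed on the right. Otherwise $\sin(2\theta+R)\ge\sin R$, and concavity gives $\sin(2\theta+R)\ge\frac12\sin2\theta=\sigma$. By (6.2), the part of the ball to the right of $x$ then has length at least $4\pi^{-2}\max\{R^2,R\sigma\}$. It receives no point by time $\Lambda$ with probability at most
$$\exp(-2\pi^{-2}e^{u/2})\le5e^{-u/2}.$$
The left side is symmetric. If the required cuts occur and $N(\Lambda)<K$, then $I_K\subset B(x,R)$.

By (6.1), the total failure probability is at most $2\varepsilon_0+16e^{-u/2}\le31\exp(-u^2/(8(T+u)))$. ∎

**Proof of Lemma 4.1.** The hypothesis forces $T_p\ge2$. Put $\zeta=\pm4dy/(T_p-1)\in[-1,1]$, and change the mean of $\xi_s$ to $(1+\zeta)/s$ for $2\le s\le p$. Under the new law, $T=T_p\pm4dy$ and $\ell=\ell_pe^{\mp2y}$. By Proposition 4.1 with $u=y$, the corresponding event has new probability at least $1-31d\,e^{-y^2/(16T_p)}\ge1/2$.

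Under the original law, the likelihood ratio has second moment
$$\prod_{s=2}^p\Big(1+\frac{\zeta^2}{s-1}\Big)\le e^{64d^2y^2/T_p}.$$
By Cauchy–Schwarz, the original probability is at least $\frac14e^{-64d^2y^2/T_p}$. Finally, $y^2/T_p\ge\log4$. ∎

**Proof of Lemma 4.2.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\mathrm P_n$ be the empirical measure. For a class of sets $G$ of VC dimension $v$, each of
$$\mathrm P(G)-\mathrm P_n(G)\le\sqrt{a\mathrm P(G)},\qquad \mathrm P_n(G)-\mathrm P(G)\le\sqrt{a\mathrm P_n(G)}$$
holds for all $G$ with probability at least $1-\delta$, where $a=4(v\log(2n+1)+\log(4/\delta))/n$. Together they imply $|\mathrm P_n(G)-\mathrm P(G)|\le\sqrt{a\mathrm P(G)}+a$.

Apply this to the sets $A\times\{1\}$ and to the sets $A\times\{-1\}$, with $v=2d$ and $\delta=1/(4n)$. We obtain an event $\Omega$ of probability at least $1-1/n$ on which all boxes satisfy
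$$\Big|S_n(A)-\int_A(2\eta-1)\,d\mathrm P_X\Big|\le\sqrt{a_n\mathrm P_X(A)}+a_n.$$
For a good box the integral is $\pm\nu(A)$. Hence, on $\Omega$, its majority label equals $f^*$ $\nu$-almost everywhere on $A$, and $\nu(A)\le2|S_n(A)|$.

If $\hat p\ge p_-$, the set in the lemma is therefore $\nu$-null. If $\hat p<p_-$, then $g_{\hat p}$ is constant on each leaf of $\mathcal A_{p_-}$, and optimality in (2.1) gives
$$\sum_{A\in\mathcal A_{p_-}:\ g_{\hat p}\ne g_{p_-}\text{ on }A}|S_n(A)|=\mathcal R_D(g_{\hat p})-\mathcal R_D(g_{p_-})\le\lambda p_-^2.$$
Every good leaf on which $g_{\hat p}$ has the wrong label occurs in this sum, and contributes at least $\nu(A)/2$. ∎

**Proof of Proposition 4.2.** In the coordinates $\arcsin\sqrt{x_i}$, divide $\mathcal X$ into $N=\lceil\pi/(2r)\rceil^d\le(\pi/r)^d$ equal cubes. Their side lies in $[r/2,r]$.

Consider each cube $Q$ that contains a point $x$ admitting a weak box between $B(x,r)$ and $B(x,R)$. Choose one such point and one such box $A_Q$. Then $Q\subset A_Q$, so the union $U$ of these boxes contains all such points.

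If $z\in A_Q$, then $Q\subset B(z,2R)$. Hence each $z$ lies in at most $K=(8R/r)^d$ of the boxes. With $b=a_nNK$, Cauchy–Schwarz and (3.1) give
$$\nu(U)\le\sum_Q\nu(A_Q)\le2\sqrt{a_nNK\,\mathrm P_X(U)}+2a_nN\le2\sqrt{Vb\,\nu(U)^\vartheta}+2b.$$
Thus $\nu(U)\le\max\{4b,(16Vb)^{1/(2-\vartheta)}\}$. Since also $\nu(U)\le1$, we conclude that $\nu(U)\le(16Vb)^{1/(2-\vartheta)}$. ∎

**Proof of Theorem 3.1.** Write $\Gamma=p_-^{-\beta/(2d)}+(\sqrt{p_+}/n)^{1/(2-\vartheta)}$, and note that $\Gamma\ge1/n$.

*Reduction to the partitions.* Call a group *reliable at $x$* if $A_p(x)$ is good for all its $k$ partition sequences and all $p\in[p_-,p_+]$. These events are independent across groups and do not involve the data. Let $\phi(x)$ be the probability that at least $m/4$ groups are unreliable at $x$.

Comparison with $p=0$ in (2.1) gives $\lambda\hat p^2\le1$, so $\max\{\hat p,p_-\}\in[p_-,p_+]$ for every candidate. If the forest errs at $x$, then at least $m/2$ trees err there. So either at least $m/4$ groups are unreliable at $x$, or at least $m/4$ reliable groups supply a tree that errs at $x$. On $\Omega$, Lemma 4.2 and Markov's inequality bound the $\nu$-measure of the second set by $8\lambda p_-^2$. Therefore
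$$\mathbb E\,\mathcal E(f_Z)\le8\lambda p_-^2+\frac1n+\int\phi\,d\nu. \tag{6.3}$$

*Exceptional sets.* Let $q$ range over $2^jp_-$, $0\le j<J$. The intervals $[q,2q]$ cover $[p_-,p_+]$. For integers $1\le u\le u_1:=\lceil L\rceil$, put
$$U_u=\{\Delta\le\ell_{p_-}e^u\}\cup\bigcup_qU\big(\ell_qe^{-u}/2,\ \ell_qe^u\big).$$
Let $\omega=\beta+3d$. Assumption 3.2, Proposition 4.2 and $J\le6L$ give
$$\nu(U_u)\le CL^2e^{\omega u}\Gamma. \tag{6.4}$$
We set $U_{u_1+1}=\mathcal X$, for which (6.4) holds because $\Gamma\ge1/n$.

Let $u\le u_1$ and $x\notin U_u$. Suppose that a partition sequence satisfies
$$B(x,\ell_{2q}e^{-u})\subset A_{2q}(x)\quad\text{and}\quad A_q(x)\subset B(x,\ell_qe^u)\qquad\text{for all }q.$$
For $p\in[q,2q]$, nestedness places $A_p(x)$ between $B(x,\ell_qe^{-u}/2)$ and $B(x,\ell_qe^u)$. So this leaf is not weak. It also misses the class opposite to $x$, because $\Delta(x)>\ell_qe^u$. Hence it is good.

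Since $T_{2p_+}+u\le7L$, Proposition 4.1 shows that a group is unreliable at $x$ with probability at most
$$\varepsilon_u=62dkJ\,e^{-u^2/(56L)}.$$
Put $u_0=\lceil\sqrt{112L\log(992dkJ)}\rceil\le C\Psi$. If $u_0>u_1$, the asserted bound exceeds one for large $C$, and there is nothing to prove. For $u_0\le u\le u_1$ we have $16\varepsilon_u\le e^{-u^2/(112L)}$. A union bound over sets of groups then gives
$$\phi(x)\le2^m\varepsilon_u^{m/4}\le e^{-mu^2/(448L)}\qquad\text{for }x\notin U_u.$$

*Summation.* Classify each $x$ by the first index $u\ge u_0$ with $x\in U_u$. By (6.4),
$$\int\phi\,d\nu\le\nu(U_{u_0})+\sum_{u=u_0}^{u_1}\nu(U_{u+1})e^{-mu^2/(448L)}\le CL^3\Gamma\big(e^{\omega u_0}+e^{112\omega^2L/m}\big).$$
Here we used $\omega u-mu^2/(448L)\le112\omega^2L/m$. The right side is at most $e^{C\Psi}\Gamma$, and (6.3) completes the proof. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 with $p_-=p_+=\bar p\le2n^2$. Then $J=1$ and $\lambda\bar p^2\le4r_n$. Also $p_n^{-\beta/(2d)}=(\sqrt{p_n}/n)^{1/(2-\vartheta)}=r_n$. This gives (3.2).

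For the second assertion we use Theorem 7.2 of Steinwart and Christmann (2008). Under (3.1), an empirical risk minimizer over a fixed finite class $\mathcal F$, computed from $n'$ observations, has excess risk at most
$$6\min_{f\in\mathcal F}\mathcal E(f)+4\Big(\frac{8V(\tau+\log(1+\#\mathcal F))}{n'}\Big)^{\frac1{2-\vartheta}}$$
with probability at least $1-e^{-\tau}$. Apply this conditionally on the $O(L)$ trained forests, and integrate the tail. The second term contributes $O(r_n)$. One of the budgets satisfies the hypothesis of (3.2) for the training half. ∎

**Proof of Theorem 3.3.** Apply Theorem 3.1 with $p_-=\lceil s_n^{-2d/\beta}\rceil$ and $p_+=\lceil\lambda^{-1/2}\rceil\le2n^2$. Then $J\le6L$, and
$$\lambda p_-^2\le4s_n,\qquad p_-^{-\beta/(2d)}\le s_n,\qquad \sqrt{p_+}/n\le2s_n^{-1/4-d/\beta}/n=2s_n^{2-\vartheta}.\qquad∎$$

The lower bounds use two families of distributions. For $\rho\in(0,1)$, put $w=\rho^\vartheta$ and $\epsilon=\rho^{1-\vartheta}$. In both families, all unassigned mass sits at the origin, where $\eta=0$. We set $\eta=1/2$ wherever it is not specified. Assumption 3.1 will hold because $w=\epsilon^\alpha$ for $\alpha<\infty$, and $\epsilon=1$ for $\alpha=\infty$.

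*Atoms.* Let $M=\lceil(5n\rho^{2-\vartheta})^{1/d}\rceil$. Divide $[1/4,3/4]^d$ into $M^d$ equal cubes, and call their centers *atoms*. The distribution $\mathrm P^{\rm at}_\rho$ gives each atom mass $w/M^d$ and has $2\eta-1=\epsilon$ there. Since $\Delta\ge1/4$ on its support, it belongs to $\mathcal P$.

Let $\mathrm P$ be any distribution with mass at most $w/M^d$ at a point $x$ where $|2\eta(x)-1|=\epsilon$. Obtain $\mathrm P_0$ by resetting $\eta(x)=1/2$. Then $\chi^2(\mathrm P\|\mathrm P_0)\le w\epsilon^2/M^d\le1/(5n)$, so
$$\mathrm{TV}(\mathrm P^n,\mathrm P_0^n)\le\tfrac12\sqrt{e^{1/5}-1}\le\tfrac14\qquad\text{and}\qquad\mathrm P^n\big(S_n(\{x\})\le0\big)\ge\tfrac14. \tag{6.5}$$
The second inequality follows from the first and the symmetry of $S_n(\{x\})$ under $\mathrm P_0^n$. A leaf *isolates* $x$ if it contains $x$ and no other point of the support of $\mathrm P_X$. When $S_n(\{x\})\le0$, all leaves isolating $x$ are labelled $-1$.

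*Islands.* Let $H=\rho^{1/\beta}$ be small, and tile $\mathbb R^d$ by the grid of cubes of side $5H$. In each tile contained in $[1/4,3/4]^d$, mark the concentric cubes of sides $H$ and $3H$. Let $\mathcal I$ be the union of the former, and let $\mathcal O$ be the complement in $\mathcal X$ of the latter. Then $|\mathcal I|\ge c$.

The distribution $\mathrm P^{\rm is}_\rho$ has density $w$ on $\mathcal I\cup\mathcal O$, with $2\eta-1=\epsilon$ on $\mathcal I$ and $2\eta-1=-\epsilon$ on $\mathcal O\setminus\{0\}$. Here $\nu(\Delta\le s)$ is zero for $s<H$ and at most $\rho=H^\beta$ for $s<1/4$. Hence $\mathrm P^{\rm is}_\rho\in\mathcal P$.

**Proof of Proposition 3.4.** Put $h=r_n^{1/\beta}$ and $\rho=r_n/5$. In $\mathrm P^{\rm at}_\rho$, give $2\eta-1$ an independent uniform sign at each atom. Since $M\le2/h$, the atoms are at least $h/4$ apart. Their total $\nu$-mass is $\rho\le h^\beta$, so all these distributions lie in $\mathcal P$.

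By (6.5), flipping one sign changes the law of the sample by at most $1/2$ in total variation. On average over the signs, any classifier therefore errs at each atom with probability at least $1/4$. Its average excess risk is at least $\rho/4$. ∎

**Proof of Theorem 3.5.** Constants may now depend on $k$, and $n$ is large. All candidates have $p=\bar p$ splits. Put $h=r_n^{1/\beta}$, so that $nr_n^{2-\vartheta}=h^{-d}$. We will take $\rho=r_ne^u$, always with $u\ge c\sqrt L$ and $\rho\le\sqrt{r_n}$. Then
$$h^{-d}e^u\le nw\epsilon^2\le h^{-d}e^{2u}. \tag{6.6}$$
In particular, the atoms are at least $he^{-2u}/20$ apart. So for each atom $x$,
$$A_p(x)\subset B(x,he^{-4u})\quad\Longrightarrow\quad A_p(x)\text{ isolates }x. \tag{6.7}$$

*Step 1: votes under $\mathrm P^{\rm is}_\rho$.* Call a box *large* if its volume is at least $v_+=(20H)^d$, *small* if its volume is at most $v_-=h^de^{-3u}$, and *medium* otherwise. Let $\mu$ be the uniform probability measure on $\mathcal I$.

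A large box $A$ has a side of length $s\ge20H$. The function $\mathbf 1_{\mathcal I}-\mathbf 1_{\mathcal O}$ is bounded above by a $5H$-periodic function of that coordinate, with values $-1,0,1,0,-1$ on consecutive intervals of length $H$. The integral of this function over the side is at most $-s/5+2H\le-s/10$. So the sum of the labels in $A\setminus\{0\}$ has mean at most $-nw\epsilon|A|/10$ and variance at most $nw|A|$. Labels at the origin are negative. By Chebyshev's inequality and (6.6),
$$\Pr(S_n(A)>0)\le100e^{-u}\qquad\text{for every large box }A. \tag{6.8}$$

For medium leaves, let $X'$ be uniform on $\mathcal X$ and independent of the tree. Given the tree so far and the leaf containing $X'$, the point is uniform in that leaf. Each cut of the leaf therefore multiplies its volume by an independent factor with density $2z$ on $(0,1)$. Given $j\ge1$ cuts, $-\log|A_p(X')|$ has the Gamma density
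$$y\mapsto2e^{-2y}\frac{(2y)^{j-1}}{(j-1)!}\le\frac C{\sqrt y}.$$
The bound is uniform in $j$, by Stirling's formula. Since $\log(v_+/v_-)\le Cu$, $\log(1/v_+)\ge cL$ and $|\mathcal I|\ge c$, the expected $\mu$-mass of the medium leaves is at most $Cu/\sqrt L$.

For small leaves, condition on the partition and on $X_1,\dots,X_n$. Let $N_A$ count the observations in $A\setminus\{0\}$. By Pinsker's inequality, their labels are within total variation $\epsilon\sqrt{N_A/2}$ of independent fair signs. So the label of $A$ has conditional mean at most $\epsilon\sqrt{2N_A}$. Averaging over the $X_i$ and using (6.6),
$$\mathbb E\,\epsilon\sqrt{2N_A}\le\sqrt{2nw\epsilon^2v_-}\le\sqrt2e^{-u/2}.$$
Different leaves have conditionally independent labels. Hence the integral of $g_p$ over the small leaves with respect to $\mu$ has conditional variance at most $\sum_{A\text{ small}}\mu(A)^2\le v_-/|\mathcal I|$.

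Let $F$ be the $\mu$-mass of the large leaves. The three estimates give, for each candidate,
$$\int g_p\,d\mu\le-F+\Xi,\qquad\Xi\ge0,\qquad\mathbb E\,\Xi\le C\big(u/\sqrt L+e^{-u/2}\big).$$
Within a group, the $k$ values of $F$ are independent and lie in $[0,1]$, so their minimum is at least their product. Whichever candidate is selected,
$$\mathbb E\int g^{(t)}d\mu\le-(\mathbb EF)^k+k\,\mathbb E\,\Xi.$$
Finally, $\mathbf 1\{f_Z=-1\}\ge-\frac1m\sum_tg^{(t)}$. Therefore
$$\mathbb E\,\mathcal E(f_Z)\ge\rho|\mathcal I|\Big((\mathbb EF)^k-C\big(u/\sqrt L+e^{-u/2}\big)\Big). \tag{6.9}$$

*Step 2: the factor $e^{c\sqrt L}$, for every $m$.* Choose a constant $K\ge C_0$ with $31d\,e^{-K^2/32}\le1/(4k)$. Let $q$ be the first integer with $\ell_q\le he^{-2K\sqrt L}$. Then $\ell_q\ge\frac12he^{-2K\sqrt L}$ and $cL\le T_q\le3L$.

If $p\ge q$, use $\mathrm P^{\rm at}_\rho$ with $u=K\sqrt L/4$. Apply Proposition 4.1 to $A_q(x)$ with deviation $K\sqrt L$. By (6.7), all candidates in a group isolate a given atom $x$ with probability at least $3/4$. By Markov's inequality, more than half of the groups do so with probability at least $1/2$. This event is independent of the data, so (6.5) gives $\Pr(f_Z(x)=-1)\ge1/8$. Hence $\mathbb E\,\mathcal E(f_Z)\ge\rho/8$.

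If $p<q$, use $\mathrm P^{\rm is}_\rho$ with $u=\delta\sqrt L$, where $0<\delta\le\beta$. Apply Lemma 4.1 to $A_q(x)$ with $y=3K\sqrt L$. Since $\ell_qe^y\ge20H$ and $A_p(x)\supset A_q(x)$, (4.1) gives $\mathbb EF\ge c_1>0$, where $c_1$ does not depend on $\delta$. For a small constant $\delta$, (6.9) yields $\mathbb E\,\mathcal E(f_Z)\ge c\rho$.

In both cases the worst-case risk is at least $r_ne^{c\sqrt L}$.

*Step 3: the factor $e^{cL/m}$, for small $m$.* Now let $q$ be the first integer with $\ell_q\le h$. Again $cL\le T_q\le3L$. For a new small constant $\delta>0$, suppose that $m\le\delta\sqrt L/(2C_0)$, and put
$$y=\delta L/m,\qquad u=c_2y,\qquad c_2=\min\{\beta/2,1/4\}.$$
Lemma 4.1 applies to $A_q(x)$ and $y$. Each of its two events holds simultaneously for all $km$ candidates with probability at least $\exp(-Ckmy^2/L)=\exp(-Ck\delta y)$. We choose $\delta$ so small that this is at least $e^{-u/2}$ and that $\rho\le\sqrt{r_n}$.

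If $p\ge q$, use $\mathrm P^{\rm at}_\rho$. On the second event all candidates isolate the atom $x$, by (6.7). Then (6.5) gives $\mathbb E\,\mathcal E(f_Z)\ge\rho e^{-u/2}/4$.

If $p<q$, use $\mathrm P^{\rm is}_\rho$. Since $\ell_qe^y\ge20H$, on the first event all $km$ leaves containing a given $x\in\mathcal I$ are large. By (6.8), they are all labelled $-1$ with conditional probability at least $1-100km\,e^{-u}\ge1/2$. Thus $\mathbb E\,\mathcal E(f_Z)\ge\rho|\mathcal I|e^{-u/2}/2$.

In both cases the worst-case risk is at least $r_ne^{cL/m}$. In this range of $m$ we have $\sqrt L\le CL/m$. For larger $m$ we have $L/m\le C\sqrt L$, and Step 2 suffices. ∎

**Proof of Theorem 5.1.** *Step 1: uncut leaves.* Consider the leaves of $\mathcal A_p$ whose first side is still $[0,1]$. Let $F_p$ be the sum of their volumes, and $G_p$ the sum of their squared volumes.

A cut along the first coordinate removes a leaf from both sums. Any other cut preserves its contribution to $F_p$ and multiplies its contribution to $G_p$ by $2/3$ on average. Writing $\mathbb E'$ and $\mathrm{Var}'$ for conditioning on the first $p-1$ steps,
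$$\mathbb E'F_p=\Big(1-\frac1{dp}\Big)F_{p-1},\qquad\mathrm{Var}'F_p\le\frac{G_{p-1}}{dp},\qquad\mathbb E'G_p=\Big(1-\frac{d+2}{3dp}\Big)G_{p-1}.$$
Thus $\mathbb EF_p\asymp(p+1)^{-1/d}$, and $F_p/\mathbb EF_p$ is a martingale whose increments have variance $O(p^{-1-(d-4)/(3d)})$. For $d\ge5$ it converges almost surely and in $L^2$ to a limit of mean one. Since zero is absorbing, there is $c_3>0$ with
$$\Pr\big(F_p\ge c_3(p+1)^{-1/d}\text{ for all }p\ge0\big)\ge c_3. \tag{6.10}$$

*Step 2: large penalties.* Put $\rho=n^{-1/(2-\vartheta+\kappa)}$, and suppose that $\lambda\ge\rho$. Place mass $\rho/4$ at $(1,\dots,1)$ with label $1$, and the rest at the origin with label $-1$. With $\eta=1/2$ elsewhere, this distribution is in $\mathcal P$.

With probability at least $3/4$, the fraction of positive labels is below $\rho$. Then no candidate splits, and $\mathcal E(f_Z)=\rho/4$.

*Step 3: small penalties.* Suppose that $\lambda<\rho$. Choose $\delta\in(0,1/8]$ so small that $b=(1-2\delta)/d$ satisfies $bd/(4+2b)>\kappa$. Let $\mathrm P^{\rm sl}$ be uniform on the two slabs $\{x_1\le\delta\}$ and $\{x_1\ge1-\delta\}$, with labels $-1$ and $1$ respectively. Take
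$$\mathrm P=\tfrac12\mathrm P^{\rm sl}+\tfrac12\mathrm P^{\rm at}_\rho,$$
with $\eta=1/2$ off the support. Since $\Delta\ge1/8$ on the support, $\mathrm P\in\mathcal P$. A leaf counted by $F_p$ has mass $|A|/4$ in each slab, apart from any mass at the origin. Therefore
$$\mathcal E(g_p)\ge F_p/4\qquad\text{for all }p. \tag{6.11}$$

Put $p_1=\lceil\rho^{-1/(2+b)}\rceil$ and $\zeta=\rho^{b/(2+b)}$. Let $g^\circ$ equal $-1$ on the leaves of $\mathcal A_{p_1}$ that meet the left slab, and $1$ on the others. While the leaf containing a given point meets both slabs, step $s$ separates them with probability $b/s$. Hence
$$\mathbb E\,\mathcal E(g^\circ)\le\rho+p_1^{-b}\le2\zeta.$$

There are $2^{p_1+1}$ labellings of $\mathcal A_{p_1}$. By Hoeffding's inequality, the largest absolute difference $\Xi$ between their true and empirical risks satisfies $\mathbb E\,\Xi\le C\sqrt{p_1/n}\le C\zeta$. Here we used $1/n\le\rho$ and $b\le1$. If $\hat p\le p_1$, then $g_{\hat p}$ is one of these labellings, and (2.1) gives
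$$\mathcal E(g_{\hat p})\le\mathcal E(g^\circ)+\lambda p_1^2+2\Xi. \tag{6.12}$$
The right side has expectation at most $C\zeta$.

Let $p_0=\lfloor\zeta^{-d}/L\rfloor\le p_1$. If the event in (6.10) holds and $\hat p<p_0$, then (6.11) gives $\mathcal E(g_{\hat p})\ge c_3\zeta L^{1/d}/4$. By (6.12) and Markov's inequality, this combination has probability $o(1)$, uniformly in $\lambda<\rho$.

Next, $\ell_{p_0}=\rho^{b/(4+2b)+o(1)}$ is polynomially smaller than the spacing of the atoms, which is of order $\rho^{\kappa/d}$. By Proposition 4.1 with $u=L^{2/3}$, the leaf $A_{p_0}(x)$ isolates a given atom $x$ with probability $1-o(1)$.

The event in (6.10) holds for all $km$ candidates with probability at least $c_3^{km}$, independently of the data. Combining these facts with (6.5),
$$\Pr(f_Z(x)=-1)\ge c_3^{km}/4-o(1)\ge c_4:=c_3^{km}/5$$
for every atom $x$. The fraction of misclassified atoms lies in $[0,1]$ and has mean at least $c_4$. It is therefore at least $c_4/2$ with probability at least $c_4/2$. Since the atoms have total $\nu$-mass $\rho/2$, the theorem follows. ∎

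## 7 Conclusion

With a suitable split budget, the best-scored random forest, and Breiman's purely random forest in particular, attains the minimax exponent under noise and margin-noise conditions. The gain comes from the vote. For fixed $k$ and the best prescribed tree size, the logarithm of the loss relative to the minimax rate is of exact order $\sqrt{\log n}+(\log n)/m$.

When tree size is controlled by the quadratic penalty alone, we improved the earlier rate for $\beta\le68d$ and large $m$, and disproved it for $d\ge5$ and $\beta\ge73d+37$. We have not determined the exact exponent of that variant.
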